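# SOLVING NON-HERMITIAN POSITIVE DEFINITE SYSTEMS ON GRAPHS IN TIME ALMOST LINEAR IN THE TOTAL MESH REYNOLDS NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider block linear systems, with blocks of fixed size, whose Hermitian part is positive definite and dominates the Laplacian of a given weighted graph. The edges may carry unitary matrices, and the off-diagonal blocks of the system must be supported on them. The mesh Reynolds number of an edge bounds the size of its blocks relative to its weight and is taken to be at least one. Let $N$ be the sum of these numbers. We construct a deterministic multilevel splitting iteration that reduces the error in the energy norm by a factor $\varepsilon$ in $N^{1+o(1)}\log(2/\varepsilon)$ exact arithmetic operations, provided the ratio of the extreme weights is at most $\exp(N^{o(1)})$. The graph is arbitrary, no diagonal dominance or sign pattern is assumed, and the bound does not involve the condition number. Thus the cost is almost linear in the size of the matrix when the average mesh Reynolds number is bounded. Applications include coupled convection-diffusion systems on shape-regular meshes and the Wilson–Dirac operator with positive bare mass.

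**Key words.** non-Hermitian matrix, splitting, skew-Hermitian matrix, multilevel iteration, mesh Reynolds number, connection Laplacian

**AMS subject classifications.** 65F10, 65F08, 65N55, 68Q25

## 1. Introduction.

Consider the system of linear equations

$$Ax=b,\qquad A=H+S,\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*), \tag{1.1}$$

where $A$ is large and sparse and $H$ is positive definite. Bai, Golub, and Ng [2] introduced the Hermitian/skew-Hermitian splitting (HSS) iteration, which alternates between solves with $\alpha I+H$ and $\alpha I+S$. They proved that, for a suitable $\alpha$, it needs $O(\sqrt{\kappa(H)})$ sweeps per digit whatever $S$ may be. Each sweep, however, contains a non-Hermitian system of full size. For a three-dimensional convection-diffusion problem with constant coefficients on an $n\times n\times n$ grid, where fast transforms apply, they obtained the total cost $O(n^4\log n)$.

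We ask whether good structure in $H$ can bound the *total cost*, when nothing is known about $S$ except the location and size of its entries. The structure we use is the one produced by diffusion.

Let $A$ consist of $n\times n$ blocks of a fixed size $p$. Let $\mathcal G$ be a connected multigraph without loops on $\{1,\dots,n\}$, with $m$ edges. An edge $e=(i,j)$ has a weight $w_e>0$ and carries a unitary $p\times p$ matrix $U_e$. The (connection) Laplacian $L$ of $\mathcal G$ is the Hermitian matrix defined by

$$u^*Lu=\sum_e w_e\|d_eu\|^2,\qquad d_eu=u_i-U_eu_j .$$

Here $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|u\|_W=(u^*Wu)^{1/2}$ for $W\succeq0$ and $\operatorname{Re}X=\frac12(X+X^*)$.

DEFINITION 1.1. *The matrix $A$ is controlled by $\mathcal G$, with mesh Reynolds numbers $r_e\ge1$, if*

$$H\succ0,\qquad H\succeq L,\qquad \|A_{ij}\|\le\sum_{e\text{ joins }i\text{ and }j}r_ew_e\quad(i\ne j). \tag{1.2}$$

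*The total Reynolds number is $N=\sum_er_e$, and the weight ratio is $\Omega=\max_e w_e/\min_e w_e$.*

The diagonal blocks of $S$ are unrestricted. For a disconnected graph, (1.1) splits into one system per component. In the centered-difference model problem of [2] one can take $r_e=1+qh/2$, where $qh/2$ is the mesh Reynolds number used there.

Our main result, Theorem 4.1, states that if $A$, $\mathcal G$, and the $r_e$ are given and $N\ge16$, then (1.1) can be solved to relative accuracy $\varepsilon$ in the $H$-norm in

$$N\exp\Big(O\big((\log N)^{3/4}(\log\log(N\Omega))^{1/4}\big)\Big)\log(2/\varepsilon) \tag{1.3}$$

exact arithmetic operations, including all setup. The algorithm is deterministic.

Earlier splitting methods depend on global quantities. The methods of Concus and Golub [10] and Widlund [20] solve with $H$, and their iteration bounds grow with $\|H^{-1/2}SH^{-1/2}\|$. For the model problem at a fixed mesh Reynolds number this is of order $1/h$. The preconditioned HSS iteration [3] retains a non-Hermitian inner system, and the explicit accelerated splittings of Chen and Wei [6] have a bound containing $\sqrt{\kappa(H)}$. Results on multigrid and hierarchical matrices for dominant convection use the geometry of the flow; see, e.g., [16, 18].

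Nearly linear time solvers are known for symmetric diagonally dominant matrices [19], Hermitian block diagonally dominant matrices [12], directed Laplacians [7, 8], and M-matrices [1]. A deterministic almost-linear solver for directed Laplacians is given in [13]. We do not improve the nearly linear bounds for these classes. The nonsymmetric solvers among them rely on an underlying Markov chain, which is absent when convection couples several unknowns through noncommuting matrices. We know of no published bound of the form (1.3) for the class (1.2).

Our method starts from the second half-step of the HSS iteration, with $\alpha I$ replaced by $H+M$ for a semidefinite matrix $M$. That step is a solve with $A+M$, and we carry it out inexactly.

**The multilevel splitting iteration.** *Set $x^{(0)}=0$. For $k=0,\dots,k_*-1$, set $z^{(0)}=0$ and compute*

$$\begin{cases} z^{(l+1)}=z^{(l)}+Y\big(b-Ax^{(k)}-(A+M)z^{(l)}\big), & l=0,\dots,l_*-1,\\ x^{(k+1)}=x^{(k)}+z^{(l_*)}. \end{cases} \tag{1.4}$$

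*Here $Y$ is an approximate inverse of $A+M$ that calls the same iteration on a smaller system.*

The matrix $M$ is an artificial viscosity of strength about $K$, placed on a spanning tree and a few other edges. Every other block of $A$ is moved onto this subgraph, with an error that $M$ absorbs. Elimination then leaves a system of the class (1.2) that is about $K$ times smaller. The viscosity costs about $K$ outer steps, so the two factors balance.

Several ingredients come from earlier work. Recursive preconditioning by a tree with a few extra edges is due to Spielman and Teng [19], following Vaidya. Adding a large multiple of a Laplacian so as to tolerate crude sparsification is the partial symmetrization of Kyng, Meierhans, and Probst Gutenberg [13]. Routing through portals appears in [14], and sparse subgraphs with low-congestion embeddings appear in [5]. What lets us dispense with diagonal dominance is the transport formula (3.7) for arbitrary blocks, together with the elimination estimate of Lemma 3.2.

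Section 2 analyzes one level of (1.4), and section 3 constructs the splitting. Section 4 proves the complexity bound. Applications are given in section 5 and final remarks in section 6. The appendix contains a routing lemma. Constants may depend on $p$, and logarithms are natural unless a base is shown.

## 2. Convergence analysis of the two-level iteration.

Let $H\succ0$ and $H\succeq L\succeq0$. We call $Z$ an *approximate inverse* for $(A,L)$ if

$$\|(I-ZA)u\|_H\le\tfrac18\|u\|_L\qquad\text{for all }u. \tag{2.1}$$

The seminorm on the right is what allows this property to pass between levels.

A *two-level splitting* with parameter $\tau\ge1$ consists of matrices $M$ and $B=A+M+E$, a partition of the vertices into sets $\mathcal F$ and $\mathcal C$, and a matrix $L_c\succeq0$ indexed by $\mathcal C$, such that for all $u,v$

$$0\preceq M\preceq\tau L,\qquad |v^*Eu|\le\tfrac15\|v\|_M\|u\|_M,\qquad \|u_{\mathcal C}\|_{L_c}\le\|u\|_M. \tag{2.2}$$

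With $W=H+M$ we then have $\operatorname{Re}B\succeq\frac45W\succ0$. The coarse matrix is the Schur complement

$$A_c=B_{\mathcal{CC}}-B_{\mathcal{CF}}B_{\mathcal{FF}}^{-1}B_{\mathcal{FC}}.$$

Given a matrix $Z_c$, define $y=Yg$ by

$$y_{\mathcal C}=Z_c\big(g_{\mathcal C}-B_{\mathcal{CF}}B_{\mathcal{FF}}^{-1}g_{\mathcal F}\big),\qquad y_{\mathcal F}=B_{\mathcal{FF}}^{-1}\big(g_{\mathcal F}-B_{\mathcal{FC}}y_{\mathcal C}\big). \tag{2.3}$$

LEMMA 2.1. *Let $Pz$ be the vector with components $z$ on $\mathcal C$ and $-B_{\mathcal{FF}}^{-1}B_{\mathcal{FC}}z$ on $\mathcal F$. Then*

$$\operatorname{Re}A_c=P^*(\operatorname{Re}B)P,\qquad (I-YB)u=P(I-Z_cA_c)u_{\mathcal C}.$$

*Proof.* The vector $BPz$ vanishes on $\mathcal F$ and equals $A_cz$ on $\mathcal C$, so $P^*BP=A_c$. For $g=Bu$, (2.3) gives $y_{\mathcal C}=Z_cA_cu_{\mathcal C}$ and $(u-y)_{\mathcal F}=-B_{\mathcal{FF}}^{-1}B_{\mathcal{FC}}(u-y)_{\mathcal C}$. ∎

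The first identity holds for any elimination in $B$. In particular, all Schur complements of $B$ have positive definite Hermitian parts, and all block pivots are nonsingular.

THEOREM 2.2. *Suppose that (2.2) holds and that $Z_c$ is an approximate inverse for $(A_c,L_c)$. Let*

$$l_*=\lceil\log_2(8\tau+8)\rceil,\qquad k_*=\lceil4(\tau+1)\log(8\sqrt\tau)\rceil .$$

*Then the linear map $Z:b\mapsto x^{(k_*)}$ defined by (1.4) is an approximate inverse for $(A,L)$.*

*Proof.* By Lemma 2.1 and (2.2),

$$\|(I-YB)u\|_{\operatorname{Re}B}=\|(I-Z_cA_c)u_{\mathcal C}\|_{\operatorname{Re}A_c}\le\tfrac18\|u\|_M .$$

Hence $\|(I-YB)u\|_W\le\frac15\|u\|_M$. If $z=B^{-1}Eu$, then

$$\tfrac45\|z\|_W^2\le\operatorname{Re}z^*Eu\le\tfrac15\|z\|_W\|u\|_M,$$

so $\|B^{-1}Eu\|_W\le\frac14\|u\|_M$. The inner iteration matrix is

$$\Phi=I-Y(A+M)=(I-YB)+B^{-1}E-(I-YB)B^{-1}E .$$

Since $M\preceq W$, we obtain $\|\Phi u\|_W\le(\frac15+\frac14+\frac1{20})\|u\|_M=\frac12\|u\|_M$.

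Next let $G=(A+M)^{-1}M$. From $M\preceq\tau H$ we have $M\preceq\frac{\tau}{\tau+1}W$. For $z=Gu$ we have $\|z\|_W^2=\operatorname{Re}z^*Mu\le\|z\|_M\|u\|_M$, and therefore

$$\|Gu\|_W\le\Big(\frac{\tau}{\tau+1}\Big)^{1/2}\|u\|_M\le\Big(1-\frac1{2\tau+2}\Big)\|u\|_M .$$

One outer step multiplies the error by

$$\Psi=I-(I-\Phi^{l_*})(I-G)=G+\Phi^{l_*}(I-G).$$

Consequently

$$\|\Psi u\|_W\le\Big(1-\frac1{2\tau+2}+2^{1-l_*}\Big)\|u\|_M\le\Big(1-\frac1{4\tau+4}\Big)\|u\|_M .$$

Finally, $I-ZA=\Psi^{k_*}$, $H\preceq W$, and $\|u\|_M\le\sqrt\tau\|u\|_L$. These give (2.1). ∎

## 3. Construction of the splitting.

In this section we fix numbers $N_0\ge16$ and $\lambda$ with $\log N_0\le\lambda\le N_0$. We consider controlled systems that satisfy

$$N\le N_0,\qquad m\Omega\le\exp(2\lambda^2), \tag{3.1}$$

and we put

$$\eta=\frac1{10\lambda^2},\qquad \gamma=\exp\Big(c_0\sqrt{\log N_0\,\log\lambda}\Big),$$

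where $c_0$ is a sufficiently large absolute constant. The *resistance* of a walk $\pi$ is $R(\pi)=\sum_{f\in\pi}1/w_f$.

We use the following result of Elkin, Emek, Spielman, and Teng [11]. In a connected weighted multigraph with $m\ge 1$ edges, one can deterministically find a spanning tree $\mathcal T$ in time $O(m\log^2(2m))$ such that $\sum_ew_eR_{\mathcal T}(e)=O(m\log^3(2m))$. Here $R_{\mathcal T}(e)$ is the resistance of the tree path joining the ends of $e$.

LEMMA 3.1. *Let $1\le K\le N$. In $O(\gamma KN)$ operations one can compute a connected spanning subgraph $\mathcal G'$ with at most $n-1+\gamma N/K$ edges and, for each $e\notin\mathcal G'$, a simple path $\pi_e$ in $\mathcal G'$ that joins the ends of $e$ and has at most $\gamma K$ edges, such that the numbers $s_e=r_ew_eR(\pi_e)$ satisfy*

$$\sum_{e\notin\mathcal G'}s_e\le\gamma N,\qquad \sum_{e\notin\mathcal G':\,f\in\pi_e}s_e\le\gamma K\quad\text{for every }f\in\mathcal G'. \tag{3.2}$$

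*Proof.* *Step 1: the tree.* Apply the result of [11] with each edge $e$ repeated $\lceil r_e\rceil$ times. The numbers $\sigma_e=r_e(1+w_eR_{\mathcal T}(e))$ then have sum $\Sigma=O(N\log^3N_0)$. Put $\mathcal T$ into $\mathcal G'$, together with the at most $\Sigma/K$ edges with $\sigma_e>K$. Call the remaining edges *light*. Give a vertex $i$ the mass $1+\sum\sigma_e$, summed over the light edges at $i$. The total mass is $O(\Sigma)$.

*Step 2: portals.* Root $\mathcal T$ and proceed from the leaves upward. Mark a vertex if the part of its subtree that is not cut off by marked vertices has mass greater than $K$. Then mark the root and all lowest common ancestors of marked vertices. This produces $O(\Sigma/K)$ marked vertices, which we call *portals*. A component of $\mathcal T$ minus the portals, called a *piece*, has mass at most $K$. It is adjacent to at most two portals, one above it and at most one below it.

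If the tree path of a light edge $e$ contains no portal, let $\pi_e$ be that path. Then $s_e\le\sigma_e$, and such edges contribute at most $K$ to the second sum in (3.2).

Call the other light edges *crossing*. For a crossing edge $e=(i,j)$, let $\hat\imath$ and $\hat\jmath$ be the portals on its tree path nearest to $i$ and to $j$. The tree paths from $i$ to $\hat\imath$ and from $j$ to $\hat\jmath$ are the *legs* of $e$. Let $\hat e$ be the walk from $\hat\imath$ to $\hat\jmath$ formed by $e$ and its legs. It has at most $2K+1$ edges, and

$$r_ew_eR(\hat e)\le\sigma_e. \tag{3.3}$$

*Step 3: bins.* At each portal, list as items the adjacent pieces, with their masses, and the ends of crossing edges located at the portal itself, with masses $\sigma_e$. Every item has mass at most $K$. Pack the items of each portal greedily into *bins* of mass at most $2K$, all but at most one having mass at least $K$. There are $\nu=O(\Sigma/K)$ bins, and each piece lies in at most two of them.

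Assign an end $i$ of a crossing edge to the bin at $\hat\imath$ that contains this end or its piece. The values $\sigma_e$ of the ends assigned to one bin sum to at most $2K$.

*Step 4: routing.* Divide the crossing edges into classes within which each of $w_e$, $r_e$, and $\sigma_e$ varies by a factor of at most two. By (3.1), $O(\lambda^4)$ classes suffice. Fix a class, with $D\le\sigma_e\le2D$. Its edges form a multigraph $\mathcal J$ on the bins, with degrees at most $\Delta=2K/D$.

Apply Lemma A.1 with $t=\lceil(\log N_0/\log\log N_0)^{1/2}\rceil$. For some $\gamma_0=\exp(O(\sqrt{\log N_0\log\log N_0}))$ we obtain a subgraph $\mathcal J'$ with at most $\gamma_0\nu$ edges. We also obtain, for each edge of $\mathcal J$, a path in $\mathcal J'$ between its ends with at most $\gamma_0$ edges. Each bin lies on at most $\gamma_0\Delta$ of these paths.

Add the edges of $\mathcal J'$ to $\mathcal G'$. For any other edge $e$ of the class, let $e_1,\dots,e_k$ be its path in $\mathcal J'$. Concatenate the first leg of $e$, the walks $\hat e_1,\dots,\hat e_k$, and the second leg of $e$. Erase loops to obtain $\pi_e$. By (3.3),

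$$s_e\le2D+8kD\le10\gamma_0D\le10\gamma_0\sigma_e. \tag{3.4}$$

An edge of $\mathcal J'$ lies on at most $\gamma_0\Delta$ of the paths $\pi_e$. Suppose that a tree edge $f$ lies on $\pi_e$. Then it lies on a leg that starts in the unique piece incident to $f$. Thus the path of $e$ in $\mathcal J'$ visits one of the at most two bins containing this piece, which happens for at most $2\gamma_0\Delta$ edges of the class. By (3.4), each class contributes at most $40\gamma_0^2K$ to the second sum in (3.2).

Summing over the classes proves both inequalities in (3.2) for large $c_0$. The number of nontree edges in $\mathcal G'$ is at most $\Sigma/K+O(\lambda^4\gamma_0\nu)\le\gamma N/K$. Each $\pi_e$ has $O(\gamma_0K)$ edges, and all the steps, including listing these paths, take $O(\gamma KN)$ operations. ∎

The next lemma controls the coupling created by eliminating a path. Its diagonal blocks are restricted only through a lower bound on the Hermitian part. The proof conjugates by a weight, in the manner of Combes and Thomas [9], and uses a sharp discrete Hardy inequality.

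LEMMA 3.2. *Let $k\ge2$, $c_1,\dots,c_k>0$, and $R=\sum_l1/c_l$. For $u=(u_1,\dots,u_{k-1})$ put*

$$Q(u)=\sum_{l=1}^kc_l\|u_l-u_{l-1}\|^2,\qquad u_0=u_k=0 .$$

*Let $F$ be block tridiagonal with $\operatorname{Re}u^*Fu\ge(1-\eta)Q(u)$ for all $u$. Suppose that*

$$\|F_{l-1,l}+c_lI\|\le\beta_lc_l,\qquad \|F_{l,l-1}+c_lI\|\le\beta_lc_l\qquad(2\le l\le k-1),$$

*where $\sum_l\beta_l\le\eta$. Then*

$$\|(F^{-1})_{1,k-1}\|\le\frac{(R\sqrt{c_1c_k})^{3\eta}}{\eta\,c_1c_kR}. \tag{3.5}$$

*Proof.* Put $a_l=\sum_{j\le l}1/c_j$ and $b_l=R-a_l$. For $1\le l\le k-1$ define

$$g_l=\sqrt{a_lb_l/R},\qquad \omega_l=\sqrt{a_l/b_l},$$

and for $2\le l\le k-1$ let $\delta_l=\log(\omega_l/\omega_{l-1})>0$. The Cauchy–Schwarz inequality on the two sides of $l$ gives $\|u_l\|\le g_lQ(u)^{1/2}$. From $a_lb_{l-1}-a_{l-1}b_l=R/c_l$ we get

$$2c_l\,g_{l-1}g_l\sinh\delta_l=1 .$$

Write $y_l=\|u_l\|$. We claim that

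$$\sum_{l=2}^{k-1}2c_l(\cosh\delta_l-1)\,y_{l-1}y_l\le Q(u). \tag{3.6}$$

Indeed, multiplying $2y_{l-1}y_l\le(g_l/g_{l-1})y_{l-1}^2+(g_{l-1}/g_l)y_l^2$ by $\cosh\delta_l$ gives

$$2\cosh\delta_l\;y_{l-1}y_l\le\frac12\Big(\frac{a_l}{a_{l-1}}+\frac{b_l}{b_{l-1}}\Big)y_{l-1}^2+\frac12\Big(\frac{a_{l-1}}{a_l}+\frac{b_{l-1}}{b_l}\Big)y_l^2 .$$

We have $c_la_{l-1}+c_{l+1}a_{l+1}=(c_l+c_{l+1})a_l$, and the same identity holds for the $b_l$. Hence

$$\sum_{l=2}^{k-1}2c_l\cosh\delta_l\;y_{l-1}y_l\le\sum_{l=1}^{k-1}(c_l+c_{l+1})y_l^2 .$$

The left side of (3.6) is therefore at most $\sum_{l=1}^kc_l(y_l-y_{l-1})^2\le Q(u)$, as claimed.

Let $\theta=1-3\eta$ and $\widetilde F=DFD^{-1}$, where $D=\operatorname{diag}(\omega_l^{-\theta}I)$. This multiplies $F_{l-1,l}$ by $e^{\theta\delta_l}$ and $F_{l,l-1}$ by $e^{-\theta\delta_l}$. Since $\cosh\theta\delta-1\le\theta(\cosh\delta-1)$ and $\sinh\theta\delta\le\sinh\delta$ for $\delta\ge0$,

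$$\operatorname{Re}u^*(\widetilde F-F)u\ge-\sum_{l=2}^{k-1}2c_l\big[\theta(\cosh\delta_l-1)+\beta_l\sinh\delta_l\big]y_{l-1}y_l\ge-(\theta+\eta)Q(u).$$

Thus $\operatorname{Re}u^*\widetilde Fu\ge\eta Q(u)$.

If $\widetilde Fu$ has only one nonzero block $\zeta$, in position $k-1$, then $\eta Q(u)\le g_{k-1}Q(u)^{1/2}\|\zeta\|$. It follows that $\|(\widetilde F^{-1})_{1,k-1}\|\le g_1g_{k-1}/\eta$, and so

$$\|(F^{-1})_{1,k-1}\|\le\Big(\frac{\omega_1}{\omega_{k-1}}\Big)^{\theta}\frac{g_1g_{k-1}}{\eta}.$$

Now (3.5) follows from $g_1g_{k-1}\omega_1/\omega_{k-1}=1/(c_1c_kR)$ and $\omega_{k-1}/\omega_1\le R\sqrt{c_1c_k}$. ∎

THEOREM 3.3. *Let $A$ be controlled by $\mathcal G$, let (3.1) hold, and let $1\le K\le N$. In $O(\gamma KN)$ operations one can compute a two-level splitting with parameter $\tau=2\gamma K/\eta$ such that the following hold.*

(i) *The matrix $A_c$ is controlled by a graph with Laplacian $L_c$, total Reynolds number $N_c\le22\gamma N/(\eta K)$, and weight ratio $\Omega_c\le m\Omega$.*

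(ii) *A product with $A+M$ costs $O(N)$ operations. A product with $Y$ costs $O(N)$ operations and one product with $Z_c$.*

*Proof.* Take $\mathcal G'$ and the paths $\pi_e$ from Lemma 3.1. Let $L'$ be the Laplacian of $\mathcal G'$ and put $M=\tau L'$. Then $M\preceq\tau L$.

*Step 1: transport of the blocks.* Distribute each off-diagonal block $A_{ij}$ among the edges joining $i$ and $j$, in proportion to $r_ew_e$. An edge $e=(i,j)$ then carries one block in position $(i,j)$ and one in position $(j,i)$, each of norm at most $r_ew_e$.

Let $e\notin\mathcal G'$, and let $X$ be its block in position $(i,j)$. Let $\pi_e$ have vertices $i=i_0,\dots,i_k=j$ and edges $f_1,\dots,f_k$. Multiplying the edge unitaries along the path gives unitaries $V_0=I,V_1,\dots,V_k$ such that the vectors $\hat u_l=V_lu_{i_l}$ satisfy $\|\hat u_l-\hat u_{l-1}\|=\|d_{f_l}u\|$. With $\hat X=XV_k^*$, the block contributes $\hat v_0^*\hat X\hat u_k$ to $v^*Au$. Replace this contribution by

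$$\hat v_0^*\hat X\hat u_0+\sum_{l=1}^k\hat v_{l-1}^*\hat X(\hat u_l-\hat u_{l-1}). \tag{3.7}$$

This form consists of diagonal blocks and one block of norm $\|X\|$ in each position $(i_{l-1},i_l)$. It differs from the original contribution by

$$\sum_{l=1}^k(\hat v_{l-1}-\hat v_0)^*\hat X(\hat u_l-\hat u_{l-1}),$$

which contains differences of both $u$ and $v$. Treat the block in position $(j,i)$ in the same way, using the reversed path.

Let $A+E$ be the matrix obtained after all replacements, and let $B=A+M+E$. Two applications of the Cauchy–Schwarz inequality and (3.2) give

$$\begin{aligned}|v^*Eu|&\le2\sum_{e\notin\mathcal G'}r_ew_e\Big(\sum_{f\in\pi_e}\|d_fv\|\Big)\Big(\sum_{f\in\pi_e}\|d_fu\|\Big)\\ &\le2\sum_{e\notin\mathcal G'}s_e\Big(\sum_{f\in\pi_e}w_f\|d_fv\|^2\Big)^{1/2}\Big(\sum_{f\in\pi_e}w_f\|d_fu\|^2\Big)^{1/2}\\ &\le2\gamma K\|v\|_{L'}\|u\|_{L'}=\eta\|v\|_M\|u\|_M .\end{aligned}$$

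This proves the second condition in (2.2), and also

$$\operatorname{Re}B\succeq H+(1-\eta)M. \tag{3.8}$$

The off-diagonal blocks of $B$ are supported on $\mathcal G'$. An edge $f=(i,j)$ of $\mathcal G'$ contributes $-\tau w_fU_f$ to $B_{ij}$ and $-\tau w_fU_f^*$ to $B_{ji}$, each with a perturbation of norm at most $\beta_f\tau w_f$, where

$$\beta_f=\frac1\tau\Big(r_f+\sum_{e:\,f\in\pi_e}\frac{r_ew_e}{w_f}\Big).$$

By (3.2),

$$\sum_{f\in\mathcal G'}\beta_f=\frac1\tau\Big(\sum_{f\in\mathcal G'}r_f+\sum_{e\notin\mathcal G'}s_e\Big)\le\frac{2\gamma N}\tau=\frac{\eta N}K. \tag{3.9}$$

*Step 2: elimination.* Let $\mathcal G'$ have $n-1+g$ edges, so that $g\le\gamma N/K$. Repeatedly eliminate vertices of degree one. Each such elimination changes only one diagonal block. If $g=0$, a single vertex remains. We take it as $\mathcal C$, with $L_c=0$, $N_c=0$, and $\Omega_c=1$.

Otherwise all remaining degrees are at least two. Call the vertices of degree at least three *junctions*; if there are none, choose one vertex as a junction. The remaining edges form at most $3g$ chains between junctions.

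Cut each chain greedily into maximal *segments*, each of which either is a single edge or satisfies $\sum\beta_f\le\eta$. Two consecutive segments have $\sum\beta_f>\eta$. By (3.9), the number of segments is at most

$$3g+2N/K\le5\gamma N/K .$$

Let $\mathcal C$ be the set of ends of segments, and eliminate all other vertices. Each vertex has at most two neighbors when it is eliminated. Hence the factorization and the solves in (2.3) cost $O(N)$ operations, which proves (ii). Forming $B$ costs $O(\gamma KN)$ operations.

*Step 3: the coarse graph.* Consider a segment with distinct ends and edges $f_1,\dots,f_k$. Put $c_l=\tau w_{f_l}$ and $R=\sum_l1/c_l$. Replace the segment by one edge, with the product of the unitaries along it and with

$$\widetilde w=\frac1{2R},\qquad \widetilde r=\frac4\eta+2\sum_l\beta_{f_l}.$$

A segment whose ends coincide affects only a diagonal block of $A_c$ and is given no edge. The resulting graph is connected. Its weights lie between $\tau\min_ew_e/(2m)$ and $\tau\max_ew_e/2$, so $\Omega_c\le m\Omega$. Moreover,

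$$N_c\le\frac4\eta\cdot\frac{5\gamma N}K+\frac{2\eta N}K\le\frac{22\gamma N}{\eta K}.$$

The Cauchy–Schwarz inequality along each segment gives $\|u_{\mathcal C}\|_{L_c}^2\le\frac12\|u\|_M^2$ for every $u$. This proves the third condition in (2.2). With Lemma 2.1 and (3.8), it also gives $\operatorname{Re}A_c\succ0$ and $\operatorname{Re}A_c\succeq2(1-\eta)L_c\succeq L_c$.

It remains to bound the off-diagonal blocks of $A_c$. Each is a sum of contributions from the segments joining the two vertices. A single edge $f$ contributes a block of norm at most $(1+\beta_f)\tau w_f\le\widetilde r\,\widetilde w$.

For a longer segment, change bases unitarily so that all its edge unitaries are the identity. Let $F$ be the principal submatrix on its interior vertices, taken after the eliminations of degree-one vertices. Lemma 2.1, applied to those eliminations, and (3.8) show that $\operatorname{Re}u^*Fu\ge(1-\eta)Q(u)$. Thus Lemma 3.2 applies.

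The contribution of the segment is $(F^{-1})_{1,k-1}$ multiplied by two blocks of norms at most $(1+\eta)c_1$ and $(1+\eta)c_k$. Since $R\sqrt{c_1c_k}\le m\Omega\le\exp(2\lambda^2)$ and $\eta<1/70$, its norm is at most

$$\frac{(1+\eta)^2e^{3/5}}{\eta R}\le\frac2{\eta R}\le\widetilde r\,\widetilde w .$$

Reversing the segment gives the same bound in the opposite position. This proves (i). ∎

## 4. The multilevel iteration.

Theorem 3.3 returns a system of the same class, so it can be applied repeatedly.

THEOREM 4.1. *Let $A$ have blocks of fixed size and be controlled by a given graph, with total Reynolds number $N$ and weight ratio $\Omega$. Put*

$$N_0=\max\{N,16\},\qquad \xi=(\log N_0)^{3/4}\big(\log\log(N_0\Omega)\big)^{1/4}.$$

*There is a deterministic algorithm that, for every $b$ and $0<\varepsilon<1$, computes $x$ with*

$$\|x-A^{-1}b\|_H\le\varepsilon\|A^{-1}b\|_H$$

*in $N_0e^{O(\xi)}\log(2/\varepsilon)$ exact arithmetic operations and comparisons. If $\log\Omega\le N^{o(1)}$, this is $N^{1+o(1)}\log(2/\varepsilon)$.*

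*Proof.* Let $\lambda=\log(N_0\Omega)$. If $\lambda>N_0$, then $\xi>\log N_0$, and Gaussian elimination meets the bound because $n\le N+1$. Assume therefore that $\lambda\le N_0$. With $\gamma$ and $\eta$ as in section 3, put

$$\Gamma=22\gamma/\eta,\qquad K=\Gamma e^{\xi}.$$

Then $\log\Gamma=O(\sqrt{\log N_0\log\lambda})=O(\xi)$.

Apply Theorem 3.3 as long as the current total Reynolds number is at least $K$. At level $j$ this number is at most $N_0e^{-j\xi}$, and the weight ratio is at most $N_0^j\Omega$. A reduction at level $j$ requires $e^\xi\le K\le N_0e^{-j\xi}$. Hence the number $t$ of reductions satisfies

$$t\le\frac{\log N_0}{\xi}=\Big(\frac{\log N_0}{\log\lambda}\Big)^{1/4}. \tag{4.1}$$

At each level, the number of edges times the weight ratio is at most $N_0^{1+\log N_0}\Omega\le\exp(2\lambda^2)$. Thus (3.1) holds throughout.

The last system has at most $K+1$ vertices. We factor it in $O(K^3)$ operations and use its exact inverse. The whole setup costs $N_0e^{O(\xi)}$ operations. By Theorem 2.2 and induction from the last level upward, (1.4) defines an approximate inverse $Z$ for $(A,L)$.

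One application at any level makes $q=k_*l_*=O(\tau\log^2\tau)$ calls to the next level. Since $\tau\le\Gamma K$ and $\log^2\tau=O(\lambda^2)=O(\Gamma)$, we have $qe^{-\xi}\le c\Gamma^3$ for a constant $c\ge1$. By Theorem 3.3(ii), the cost of a product with $Z$ is

$$O\Big(\sum_{j=0}^{t-1}q^{j+1}N_0e^{-j\xi}+q^tK^2\Big)=O\big((tq+K^2)(c\Gamma^3)^tN_0\big),$$

where we used $e^{t\xi}\le N_0$. By (4.1), $t\log\Gamma=O(\xi)$, so this cost is $N_0e^{O(\xi)}$.

Finally, start from $x=0$ and repeat $x\leftarrow x+Z(b-Ax)$. By (2.1) and $L\preceq H$, each step reduces the $H$-norm of the error by a factor of at least eight. ∎

When all $r_e$ equal $r$, the bound is essentially linear in $r$. The next proposition shows that a smaller power of $r$ would have consequences for general sparse systems.

PROPOSITION 4.2. *Let $0<\delta<1$. Suppose that all controlled systems with $p=1$, $\Omega=1$, and $r_e\equiv r$ can be solved to relative accuracy $1/8$ in the $H$-norm in $r^{1-\delta}m^{1+o(1)}$ operations. Let $X$ be any $n\times n$ matrix with $O(1)$ nonzero entries per row and column and with singular values in $[1,\kappa]$. Then $Xx=b$ can be solved to relative accuracy $\varepsilon$ in $\kappa^{1-\delta}n^{1+o(1)}\log(2/\varepsilon)$ operations.*

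*Proof.* Let $s$ bound the number of nonzero entries per row and column, and put

$$S=\begin{pmatrix}0&X\\-X^*&0\end{pmatrix},\qquad A=I+S .$$

Give each edge of the bipartite graph of $X$ the weight $1/(2s)$ and the unitary $1$. Then $L\preceq I=H$, so $A$ is controlled on each component with $r=2s\kappa$.

To solve $Su=(b^T,0)^T$, repeatedly add to the current iterate an approximation of $A^{-1}$ times its residual. An exact step multiplies the error by $A^{-1}$, and $\|A^{-1}\|\le2^{-1/2}$. Since $\|A^{-1}S\|\le1$, an inexact step reduces the error by the factor $2^{-1/2}+\frac18<1$. ∎

For comparison, the standard bound for conjugate gradients on the normal equations is $O(\kappa n\log(2/\varepsilon))$. Proposition 4.2 is a reduction and does not give an unconditional lower bound.

## 5. Application to convection-diffusion systems.

**5.1. A diagonally dominant Hermitian part.** Let $p=1$, and let $H$ be positive definite with $H_{ii}\ge\sum_{j\ne i}|H_{ij}|$. Suppose that $S_{ij}=0$ whenever $i\ne j$ and $H_{ij}=0$. For each pair $i<j$ with $H_{ij}\ne0$, take an edge with

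$$w_e=|H_{ij}|,\qquad U_e=-H_{ij}/|H_{ij}|,\qquad r_e=1+|S_{ij}|/|H_{ij}| .$$

Then $H-L$ is a nonnegative diagonal matrix, so (1.2) holds.

For the centered scheme of [2] with $n$ points in each of three directions, we have $\Omega=1$ and $N\le3n^3(1+qh/2)$. At a bounded mesh Reynolds number, the cost is therefore $n^{3+o(1)}$ per digit. This remains true if $S$ is replaced by any skew-Hermitian matrix with the same seven-point pattern and bounded off-diagonal entries.

**5.2. Coupled systems on unstructured meshes.** On a bounded polyhedral domain in $\mathbb R^d$, consider $\mathbb C^p$-valued functions with zero boundary values and the form

$$\int\Big[\sum_{j,k}(\partial_jv)^*D_{jk}\partial_ku+\frac12\sum_j\big(v^*G_j\partial_ju-(\partial_jv)^*G_ju\big)+v^*Vu\Big]. \tag{5.1}$$

The coefficients are bounded and measurable, with $G_j=G_j^*$ and $\operatorname{Re}V\succeq0$. Discretize by continuous piecewise linear elements on a shape-regular simplicial mesh. Assume that on each element $T$, for some $\nu_T>0$ and a fixed constant $c_1$,

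$$\operatorname{Re}\sum_{j,k}\zeta_j^*D_{jk}\zeta_k\ge\nu_T\sum_j\|\zeta_j\|^2\quad\text{for all }\zeta,\qquad \|D_{jk}\|\le c_1\nu_T .$$

Let $h_T$ be the diameter of $T$.

COROLLARY 5.1. *Under these assumptions, put*

$$\mathcal N=\sum_T\Big(1+\frac{h_T}{\nu_T}\max_j\|G_j\|_{L^\infty(T)}+\frac{h_T^2}{\nu_T}\|V\|_{L^\infty(T)}\Big).$$

*If the ratio of the largest to the smallest $\nu_Th_T^{d-2}$ is at most $\exp(\mathcal N^{o(1)})$, then the assembled system can be solved to relative accuracy $\varepsilon$ in the $H$-norm in $\mathcal N^{1+o(1)}\log(2/\varepsilon)$ operations. The constants depend only on $d$, $p$, $c_1$, and the shape regularity.*

*Proof.* The middle term of (5.1) is skew-Hermitian, so $u^*Hu\ge\sum_T\nu_T\int_T|\nabla u|^2$. In particular, $H\succ0$. As in the symmetric case [4], shape regularity gives

$$\int_T|\nabla u|^2\ge c\,h_T^{d-2}\sum\|u_i-u_j\|^2,$$

where the sum runs over the pairs of vertices of $T$. For each $T$, join each pair of its free vertices by an edge with weight $c\nu_Th_T^{d-2}$ and unitary $I$. Then $H\succeq L$. The blocks of the element matrix have norm

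$$O\big(\nu_Th_T^{d-2}+h_T^{d-1}\max_j\|G_j\|_{L^\infty(T)}+h_T^d\|V\|_{L^\infty(T)}\big).$$

Thus (1.2) holds with $N=O(\mathcal N)$, and Theorem 4.1 applies to each component. ∎

The mesh may be strongly graded, the diffusion may jump between elements, and the matrices $G_j$ need be neither continuous nor commuting. Only the average of the local Reynolds and reaction numbers enters the cost.

**5.3. The Wilson–Dirac operator.** On a periodic four-dimensional lattice with $n$ sites and side lengths at least three, let

$$(Au)_i=(4+\mu)u_i-\frac12\sum_{k=1}^4\Big[\big((I-\Theta_k)\otimes U_{i,k}\big)u_{i+\hat k}+\big((I+\Theta_k)\otimes U_{i-\hat k,k}^*\big)u_{i-\hat k}\Big].$$

Here $\hat k$ is the $k$th unit vector, the $\Theta_k$ are the Hermitian unitary Dirac matrices, and the $U_{i,k}$ are arbitrary unitaries of fixed size.

The Hermitian part is $\mu I+L$, where the edges have weight $1/2$ and unitaries $I\otimes U_{i,k}$. Each block row has eight off-diagonal blocks of norm one, so $A$ is not block diagonally dominant for $0<\mu<4$. Nevertheless, (1.2) holds with $r_e=2$ for every $\mu>0$. Theorem 4.1 gives the cost $n^{1+o(1)}\log(2/\varepsilon)$, uniformly in the gauge field and in $\mu>0$. This argument does not cover the negative bare masses used in many simulations.

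## 6. Conclusion and remarks.

The HSS theory bounds the number of sweeps in terms of the Hermitian part alone. For the class (1.2), we have bounded the entire cost: once $H$ dominates a graph Laplacian, the skew-Hermitian part enters only through the sum of the local Reynolds numbers.

The result is an operation count in exact arithmetic. We have not analyzed rounding errors or performed numerical experiments, and the factor $e^{O(\xi)}$ is too large to support a claim of practical efficiency. Scalar edge weights are a real restriction: Kyng and Zhang [15] showed that symmetric truss systems, whose edges have rank-one matrix weights, are essentially as hard as general sparse systems. We leave open whether $e^{O(\xi)}$ can be replaced by a power of $\log N$.

## Appendix.

This appendix proves the routing lemma used in Lemma 3.1. Embeddings of this kind were obtained in [5] from expander decompositions. The construction below is direct and uses the method of conditional expectations [17].

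LEMMA A.1. *Let $\mathcal J$ be a multigraph, with loops allowed, that has $\nu$ vertices, $m$ edges, and degrees at most $\Delta$. Let $t\ge1$ be an integer and put $k=\lceil\nu^{1/t}\rceil$. In $O(t(2^tm+k\nu))$ operations one can compute a subgraph $\mathcal J'$ with at most $2^tk\nu$ edges and, for each edge of $\mathcal J$, a path in $\mathcal J'$ that joins its ends and has at most $2^t$ edges. Each vertex lies on at most $\Delta(\log_2(6\nu))^t$ of these paths.*

*Proof.* Label the vertices by distinct words of length $t$ in an alphabet of $k$ letters. Orient each edge $e$, with tail $x_0(e)$ and head $y(e)$. Put $\Delta_j=\Delta(\log_2(6\nu))^j$.

For $j=0,\dots,t$ we construct a vertex $x_j(e)$ whose label agrees with that of $y(e)$ in the first $j$ letters. We also construct a simple path $P_j(e)$ in $\mathcal J$ from $x_j(e)$ to $y(e)$ with at most $2^j$ edges, such that each vertex lies on at most $\Delta_j$ of the paths $P_j(e)$. Initially $P_0(e)$ is $e$ itself, or a single vertex if $e$ is a loop.

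To pass from $j$ to $j+1$, group the edges according to $x_j(e)$ and the $(j+1)$st letter of $y(e)$. There are at most $k\nu$ groups, each of size at most $\Delta_j$. We shall choose a representative $e_g$ in each group $g$ so that

$$\sum_{g:\,v\in P_j(e_g)}|g|\le\Delta_j\log_2(3\nu)=\Delta_{j+1}-\Delta_j\qquad\text{for every vertex }v. \tag{A.1}$$

Given this choice, add the edges of each $P_j(e_g)$ to $\mathcal J'$. For $e\in g$ set $x_{j+1}(e)=y(e_g)$. Obtain $P_{j+1}(e)$ by following $P_j(e_g)$ backward, then following $P_j(e)$, and erasing loops. The label and length conditions are preserved, and (A.1) gives the congestion bound $\Delta_{j+1}$.

At the end $x_t(e)=y(e)$. Concatenating the paths of the $t$ successive representatives of $e$ gives a walk in $\mathcal J'$ from $x_0(e)$ to $y(e)$ with fewer than $2^t$ edges. Erase its loops. Summing (A.1) over $j$ shows that each vertex lies on at most $\Delta_t$ of the resulting paths. The number of edges in $\mathcal J'$ is at most $k\nu\sum_{j<t}2^j$.

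It remains to achieve (A.1). Let $X_{g,v}=|g|/\Delta_j$ if $v\in P_j(e_g)$, and let $X_{g,v}=0$ otherwise. Then $0\le X_{g,v}\le1$. If the representatives are chosen independently and uniformly, $\sum_g\mathbb EX_{g,v}\le1$ for every $v$. Hence

$$\Lambda=\sum_v\prod_g(1+X_{g,v})$$

has expectation at most $3\nu$. Fix the representatives one at a time without increasing the conditional expectation of $\Lambda$. If the conditional product is stored at each vertex, processing $g$ takes $O(2^j|g|)$ operations. At the end $\Lambda\le3\nu$. Since $2^x\le1+x$ on $[0,1]$, we obtain $\sum_gX_{g,v}\le\log_2(3\nu)$ for every $v$, which is (A.1). ∎
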